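\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\us}{\underline{s}}

\title{The SIML method without Malliavin calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
J.~Akahori, R.~Namba and A.~Watanabe proved that, when there is no microstructure noise, the SIML estimator of integrated volatility is asymptotically mixed normal under a general sampling scheme. Their proof, like that of E.~Cl\'ement and A.~Gloter for the Fourier estimator, rests on Malliavin's integration by parts and on Jacod's stable limit theorem. We give a short proof which uses neither Malliavin calculus nor any central limit theorem. The coefficients are frozen at a slightly earlier time, and the characteristic function of the error is then computed by It\^o's formula. The argument needs only a pathwise bounded drift and a continuous volatility, so the moment and differentiability assumptions of the theorem are removed as well.
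\end{abstract}

\section{Introduction}

\subsection{The Problem}

Let $W$ be a $d$-dimensional Wiener process on a complete probability space $(\Omega,\F,\mathbf{P})$, and let $(\F_t)_{t\in[0,1]}$ be its completed natural filtration. We study the It\^o process
\begin{equation*}
X^j_t=X^j_0+\int_0^t b^j(s)\dd s+\int_0^t\sigma^j(s)\cdot\mathrm{d}W_s,
\qquad j=1,\dots,J,
\end{equation*}
where $b^j$ and $\sigma^j$ are progressively measurable, with values in $\mathbb{R}$ and $\mathbb{R}^d$ respectively. Its volatility matrix is $\Sigma^{j,j'}:=\sigma^j\cdot\sigma^{j'}$.

Each component $X^j$ is seen only on its own deterministic grid $0=t^j_0<\dots<t^j_{n_j}=1$. The grids are indexed by $n:=\min_j n_j$, and we always suppose that
\begin{equation}\label{rho}
\rho_n:=\max_{j,k}\,(t^j_k-t^j_{k-1})\to0\qquad(n\to\infty).
\end{equation}
The problem is to estimate $\int_0^1\Sigma^{j,j'}(s)\dd s$ from these data and to find the limit law of the error.

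\subsection{SIML method}

The \emph{separating information maximum likelihood} (SIML) estimator is due to N.~Kunitomo and S.~Sato \cite{KS08}; see also the book \cite{KSK18}. It averages the products of the first $m_n$ cosine coefficients of the increments of $X^j$ and $X^{j'}$, and it was designed for equally spaced observations with noise. J.~Akahori, R.~Namba and A.~Watanabe \cite{ANW23} extended it to the grids above. For observations without noise, and under conditions on the sampling scheme recalled below, they obtained two results.
\begin{itemize}
\item[\textbf{(i)}] (\emph{Consistency}, \cite[Theorem 2.5]{ANW23}.) The estimator converges in probability to the integrated volatility if $\sigma$ is continuous and $\sup_t|b(t)|$, $\sup_t|\sigma(t)|$ have moments of all orders.
\item[\textbf{(ii)}] (\emph{Asymptotic normality}, \cite[Theorem 3.9]{ANW23}.) If moreover $b$ and $\sigma$ have Malliavin derivatives whose suprema have moments of all orders, then the centered estimator multiplied by $m_n^{1/2}$ converges stably to a mixed normal law.
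\end{itemize}
Our purpose is to give a simpler proof of the main result (ii). Result (i) is obtained on the way.

\subsection{Earlier proofs and the Malliavin--Mancino method}

The SIML estimator is a close relative of the Fourier estimator of P.~Malliavin and M.~E.~Mancino \cite{MM02,MM09}, and the proof of (ii) in \cite{ANW23} follows the analysis of the latter by E.~Cl\'ement and A.~Gloter \cite{CG11}. The error is split into a martingale and three drift terms, and J.~Jacod's stable limit theorem \cite{J97} is applied to the martingale. Two of the drift terms are controlled by $L^p$ estimates of the kernel. Three harder quantities remain: the third drift term, the bracket of the martingale with $W$, and the fluctuation of its quadratic variation. Each is treated by Malliavin's integration by parts, and for the last two \cite{ANW23} refers to \cite{CG11}. As noted in \cite{ANW23}, the argument of \cite{CG11} does not need to differentiate $b$. The recent work of R.~Okamoto \cite{O26}, on a sine version of the estimator with equally spaced noisy data, does not differentiate $b$ either, but it still uses Malliavin derivatives of $\sigma$. We know of no earlier proof of (ii) that avoids them.

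Our proof has two steps. First, the kernel is negligible outside a band of width $\delta_n\to0$ around the diagonal, so the coefficients entering at time $s$ may be frozen at time $s-\delta_n$. Second, we apply It\^o's formula to a complex exponential $\mathcal{E}_n$ of the frozen error. The three hard quantities then appear together in a single term $\int_0^1\E[\mathcal{E}_n(s)\xi_n(s)]\dd s$, where $\xi_n(s)$ has mean zero given $\F_{s-\delta_n}$. Since $\mathcal{E}_n$ hardly moves during $[s-\delta_n,s]$, the Cauchy--Schwarz inequality shows that this term vanishes in the limit. This gives the stable convergence directly.

The devices used here are classical, and our contribution is their combination for this problem. Freezing coefficients is routine in high-frequency statistics \cite{JP12}. Deriving a limit law from a compensated exponential goes back to the martingale central limit theory of \cite{M74} and \cite[Chapter 3]{HH80}; for stable limits of It\^o integrals see \cite{R80,J97}. Decoupling a summand from a sum by deleting the neighbouring summands is the idea of C.~Stein \cite{S72}, used with characteristic functions by E.~Bolthausen \cite{B82}. No theorem from these works, or from \cite{ANW23,CG11}, is used below.

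\subsection{Organization of the rest of the present paper}

Section \ref{sec:cons} defines the estimator, proves the kernel bound and deduces the consistency. Section \ref{sec:clt} proves the asymptotic normality; the two steps just described are Lemmas \ref{freeze} and \ref{key}. In each section the theorem comes last, after its ingredients. The Appendix settles a minor point about the normalizing constant.

\section{Consistency of the SIML estimator}\label{sec:cons}

\subsection{Setting}

For each $j$, let $\varphi^j:[0,1]\to[0,1]$ be constant on every cell $[t^j_{k-1},t^j_k)$, with its value in the closure of that cell, and put $\varphi^j(1)=1$. Thus $|\varphi^j(s)-s|\le\rho_n$. Throughout, $m=m_n$ is a sequence of positive integers with
\begin{equation}\label{minfty}
m_n\to\infty\qquad(n\to\infty).
\end{equation}
With $e_l(x):=\cos\big((l-\frac12)\pi x\big)$, the estimator of \cite[(2.1)]{ANW23} is
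\begin{equation*}
V^{j,j'}_{n,m_n}:=\frac{n}{n+\frac12}\,\frac{2}{m}\sum_{l=1}^{m}
\int_0^1e_l(\varphi^j(s))\dd X^j_s\int_0^1e_l(\varphi^{j'}(s))\dd X^{j'}_s .
\end{equation*}
Its kernel is $\D^{j,j'}_m(s,u):=\D_m(\varphi^j(s),\varphi^{j'}(u))$, where
\begin{equation}\label{kernel}
\D_m(x,y):=\frac2m\sum_{l=1}^me_l(x)e_l(y)
=\frac{\sin m\pi(x+y)}{2m\sin\frac{\pi}{2}(x+y)}+\frac{\sin m\pi(x-y)}{2m\sin\frac{\pi}{2}(x-y)} ,
\end{equation}
the quotients being extended by continuity. Put $K_n^{j,j'}:=m^{1/2}\D_m^{j,j'}$ and
\begin{equation*}
L_n^{j,j'}(s):=\int_0^sK_n^{j,j'}(s,u)\dd X^{j'}_u,\qquad
Z_n^{j,j'}:=\int_0^1L_n^{j,j'}(s)\dd X^j_s .
\end{equation*}
The kernel is a finite sum of products of a step function of $s$ and a step function of $u$, so $L_n^{j,j'}$ and the similar processes below are progressively measurable. It\^o's product formula gives
\begin{equation}\label{decomp}
\frac{n+\frac12}{n}\,V^{j,j'}_{n,m_n}=A_n^{j,j'}+m^{-1/2}\big(Z_n^{j,j'}+Z_n^{j',j}\big),
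\end{equation}
where
\begin{equation*}
A_n^{j,j'}:=\int_0^1\D_m^{j,j'}(s,s)\,\Sigma^{j,j'}(s)\dd s .
\end{equation*}

\subsection{Discussions on the coefficients and the kernel}

Our only hypothesis on $X$ is the following, which is implied by \cite[Assumption 2.3]{ANW23}.

\begin{ass}\label{coef}
Almost surely, $b$ is bounded and $\sigma$ is continuous on $[0,1]$.
\end{ass}

Replace $b$ and $\sigma$ by their projections onto the closed balls of radius $N$ about the origin. Then $\sigma$ stays continuous. Moreover $X$ and $\Sigma$ are almost surely unchanged on the event $\{\sup_t|b(t)|\vee\sup_t|\sigma(t)|\le N\}$, which does not depend on $n$ and whose probability tends to one as $N\to\infty$. It therefore suffices to prove Theorems \ref{cons} and \ref{clt} for the projected coefficients, and \emph{in all lemmas and proofs we take $b$ and $\sigma$ to be bounded by a constant}.

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbf{P})$, and $C$ for constants that depend neither on $n$ nor on the time variables. By It\^o's isometry and the Cauchy--Schwarz inequality, every square-integrable progressively measurable $\theta$ satisfies
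\begin{equation}\label{iso}
\Big\|\int_0^1\theta(s)\dd X^j_s\Big\|_2^2\le C\int_0^1\|\theta(s)\|_2^2\dd s .
\end{equation}

The lag and the lagged time are
\begin{equation*}
\delta_n:=2\rho_n+m^{-1/4}\to0,\qquad \us:=\max(s-\delta_n,0).
\end{equation*}

\begin{lemma}\label{band}
If $0\le u<\us$, then $|K_n^{j,j'}(s,u)|\le m^{-1/4}$.
\end{lemma}

\begin{proof}
The points $x=\varphi^j(s)$ and $y=\varphi^{j'}(u)$ satisfy $|x-y|\ge m^{-1/4}$. Since $|x-y|\le x+y\le2-|x-y|$, we have $\sin\frac\pi2(x+y)\ge\sin\frac\pi2|x-y|\ge|x-y|$. Hence \eqref{kernel} gives $|\D_m(x,y)|\le(m|x-y|)^{-1}\le m^{-3/4}$.
\end{proof}

\subsection{Statement and a proof}

\begin{theorem}[Consistency]\label{cons}
Suppose that \eqref{rho}, \eqref{minfty} and Assumption {\rm\ref{coef}} hold, and that $\int_0^1\D^{j,j'}_{m_n}(s,s)g(s)\dd s\to\int_0^1g(s)\dd s$ for every $g\in C[0,1]$. Then $V^{j,j'}_{n,m_n}\to\int_0^1\Sigma^{j,j'}(s)\dd s$ in probability.
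\end{theorem}

\begin{proof}
By hypothesis, $A_n^{j,j'}\to\int_0^1\Sigma^{j,j'}(s)\dd s$ almost surely. Using \eqref{iso} twice, and then $|\D_m|\le2$ and Lemma \ref{band}, we get
\[
m^{-1}\|Z_n^{j,j'}\|_2^2\le C\int_0^1\!\!\int_0^s\D_m^{j,j'}(s,u)^2\dd u\dd s\le C(4\delta_n+m^{-3/2})\to0 .
\]
The same holds for $Z_n^{j',j}$, and \eqref{decomp} gives the result.
\end{proof}

\section{Asymptotic Normality}\label{sec:clt}

\subsection{Discussions on the sampling scheme}

In this section we work under \cite[Assumption 3.4]{ANW23}, which reads as follows.\footnote{In \cite[(3.2)]{ANW23} the outer integral on the left is printed with upper limit $1$. The right-hand side, and Lemma 3.5 and Example 3.6 there, show that $t$ is meant.}

\begin{ass}\label{samp}
There are functions $\gamma^{j,j',k,k'}\in L^1[0,1]$ such that, for all indices and all $t\in[0,1]$,
\begin{equation*}
m_n\int_0^t\!\!\int_0^s\D^{j,j'}_{m_n}(s,u)\,\D^{k,k'}_{m_n}(s,u)\dd u\dd s\to\int_0^t\gamma^{j,j',k,k'}(s)\dd s .
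\end{equation*}
\end{ass}

Define the deterministic functions
\begin{equation*}
\gamma_n^{j,j',k,k'}(s):=\int_{\us}^sK_n^{j,j'}(s,u)K_n^{k,k'}(s,u)\dd u,
\qquad w_n:=1+\sum_{j,j'}\gamma_n^{j,j',j,j'} .
\end{equation*}
Then $|\gamma_n^{j,j',k,k'}|\le w_n$. By Lemma \ref{band}, the range $u<\us$ contributes at most $m^{-1/2}$ in Assumption \ref{samp}, so that $\int_0^t\gamma_n^{j,j',k,k'}\dd s\to\int_0^t\gamma^{j,j',k,k'}\dd s$ for every $t$. This has two consequences.

First, the increasing functions $t\mapsto\int_0^tw_n\dd s$ converge pointwise to a continuous function, hence uniformly. Therefore
\begin{equation}\label{weight}
\int_0^1w_n(s)\dd s\le C,\qquad \eta_n:=\sup_{s\in[0,1]}\int_{\us}^sw_n(u)\dd u\to0 .
\end{equation}
Second, for $g\in C[0,1]$ and $t\in[0,1]$,
\begin{equation}\label{weak}
\int_0^t\gamma_n^{j,j',k,k'}(s)\,g(\us)\dd s\to\int_0^t\gamma^{j,j',k,k'}(s)\,g(s)\dd s .
\end{equation}
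Indeed, the $\gamma_n^{j,j',k,k'}$ are bounded in $L^1[0,1]$, so we may replace $g(\us)$ by $g(s)$ and then approximate $g$ uniformly by step functions.

The next fact serves only to discard the factor $(n+\frac12)/n$ in \eqref{decomp}.

\begin{lemma}\label{mn}
Under Assumption {\rm\ref{samp}}, $m_n=O(n)$.
\end{lemma}

Since $\rho_n\ge1/n$, this is obvious when $m_n\rho_n$ is bounded, a condition which the proof in \cite{ANW23} uses through its Lemma 3.2. The general case is proved in the Appendix.

\subsection{Freezing the coefficients}

We approximate $L_n^{j,j'}(s)$ by
\begin{equation*}
G_n^{j,j'}(s):=\sigma^{j'}(\us)\cdot\int_{\us}^sK_n^{j,j'}(s,u)\dd W_u .
\end{equation*}
The Wiener integrals here are independent of $\F_{\us}$. Hence, given $\F_{\us}$, the variables $G_n^{j,j'}(s)$ are centered and jointly Gaussian, and
\begin{equation}\label{gauss}
\begin{gathered}
\E\big[G_n^{j,j'}(s)\,G_n^{k,k'}(s)\,\big|\,\F_{\us}\big]=\gamma_n^{j,j',k,k'}(s)\,\Sigma^{j',k'}(\us),\\
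\|G_n^{j,j'}(s)\|_4^2\le Cw_n(s).
\end{gathered}
\end{equation}

\begin{lemma}\label{freeze}
As $n\to\infty$,
\begin{equation}\label{frozen}
Z_n^{j,j'}-\int_0^1G_n^{j,j'}(s)\big(b^j(\us)\dd s+\sigma^j(\us)\cdot\mathrm{d}W_s\big)\to0\quad\text{in }L^1(\mathbf{P}).
\end{equation}
\end{lemma}

\begin{proof}
We drop the superscripts of $K_n$, $L_n$ and $G_n$. Since $\sigma$ is bounded and continuous,
\[
\varepsilon_n:=m^{-1/4}+\delta_n^{1/2}+\Big\|\sup_{|u-u'|\le\delta_n}|\sigma(u)-\sigma(u')|\Big\|_4\to0 .
\]
We have
\begin{align*}
L_n(s)-G_n(s)&=\int_0^{\us}K_n(s,u)\dd X^{j'}_u+\int_{\us}^sK_n(s,u)\,b^{j'}(u)\dd u\\
&\quad+\int_{\us}^sK_n(s,u)\big(\sigma^{j'}(u)-\sigma^{j'}(\us)\big)\cdot\mathrm{d}W_u .
\end{align*}
Each term has $L^2$ norm at most $C\varepsilon_nw_n(s)^{1/2}$: the first by \eqref{iso} and Lemma \ref{band}, the second by the Cauchy--Schwarz inequality, and the third by It\^o's isometry. Now the difference in \eqref{frozen} equals
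\begin{align*}
\int_0^1(L_n-G_n)(s)\dd X^j_s
&+\int_0^1G_n(s)\big(\sigma^j(s)-\sigma^j(\us)\big)\cdot\mathrm{d}W_s\\
&+\int_0^1G_n(s)\big(b^j(s)-b^j(\us)\big)\dd s .
\end{align*}
Recall that $\int_0^1w_n\dd s\le C$. The first integral has $L^2$ norm at most $C\varepsilon_n$ by \eqref{iso}. So has the second, by It\^o's isometry, H\"older's inequality and \eqref{gauss}. The third has $L^1$ norm at most $C\big(\E\int_0^1|b(s)-b(\us)|^2\dd s\big)^{1/2}$. This tends to zero by the continuity of translations in $L^2(\mathbb{R})$, applied to each path, and bounded convergence.
\end{proof}

\subsection{The characteristic function; It\^o's formula is enough}

The integrands in \eqref{frozen} are centered given $\F_{\us}$. The next lemma turns this property into a mixed normal limit.

\begin{lemma}\label{key}
Let $a_n$, $H_n$ and $v_n$ be progressively measurable, with values in $\mathbb{R}$, $\mathbb{R}^d$ and $[0,\infty)$ respectively. Suppose that, for every $s$,
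\begin{gather}
\E[a_n(s)\,|\,\F_{\us}]=0,\quad \E[H_n(s)\,|\,\F_{\us}]=0,\quad \E\big[|H_n(s)|^2\,\big|\,\F_{\us}\big]=v_n(s),\label{center}\\
\|a_n(s)\|_2+\|H_n(s)\|_4^2+\|v_n(s)\|_\infty\le Cw_n(s),\label{size}
\end{gather}
and that $\int_0^1v_n\dd s\to Q$ almost surely. Put $Y_n:=\int_0^1a_n\dd s+\int_0^1H_n\cdot\mathrm{d}W$. Then
\[
\E\big[Fe^{\ii Y_n}\big]\to\E\big[Fe^{-Q/2}\big]
\]
for every bounded random variable $F$.
\end{lemma}

\begin{proof}
Fix a deterministic step function $f:[0,1]\to\mathbb{R}^d$ and put
\[
\mathcal{E}_n(t):=\exp\Big(\ii\int_0^ta_n\dd s+\ii\int_0^t(H_n+f)\cdot\mathrm{d}W+\frac12\int_0^t(v_n+|f|^2)\dd s\Big).
\]
By \eqref{size} and \eqref{weight}, $|\mathcal{E}_n|\le C$. It\^o's formula gives
\begin{equation}\label{sde}
\begin{gathered}
\mathrm{d}\mathcal{E}_n=\ii\,\mathcal{E}_n\,(H_n+f)\cdot\mathrm{d}W+\mathcal{E}_n\,\xi_n\dd s,\\
\xi_n:=\ii a_n-f\cdot H_n-\tfrac12\big(|H_n|^2-v_n\big).
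\end{gathered}
\end{equation}
By \eqref{size} and $w_n\ge1$, both $\|H_n(s)+f(s)\|_2^2$ and $\|\xi_n(s)\|_2$ are at most $Cw_n(s)$. Hence the stochastic integral in \eqref{sde} is a square-integrable martingale, and integrating \eqref{sde} over $[\us,s]$ yields
\[
\|\mathcal{E}_n(s)-\mathcal{E}_n(\us)\|_2\le C(\eta_n^{1/2}+\eta_n).
\]
On the other hand, $\E[\mathcal{E}_n(\us)\,\xi_n(s)]=0$ by \eqref{center}. Taking expectations in \eqref{sde}, we obtain
\begin{equation}\label{heart}
\begin{aligned}
\big|\E[\mathcal{E}_n(1)]-1\big|
&=\Big|\int_0^1\E\big[\big(\mathcal{E}_n(s)-\mathcal{E}_n(\us)\big)\,\xi_n(s)\big]\dd s\Big|\\
&\le C(\eta_n^{1/2}+\eta_n)\int_0^1w_n(s)\dd s\to0 .
\end{aligned}
\end{equation}

Put $U_n:=\exp\big(\ii Y_n+\frac12\int_0^1v_n\dd s\big)$ and $F_f:=\exp\big(\ii\int_0^1f\cdot\mathrm{d}W\big)$. Since $\mathcal{E}_n(1)=U_nF_f/\E[F_f]$, \eqref{heart} says that $\E[U_nF_f]\to\E[F_f]$. By the uniqueness of Fourier transforms, the $F_f$ span a dense subspace of the complex space $L^2(\F_1)$. The $U_n$ are uniformly bounded and $\F_1$-measurable. Therefore $\E[U_nF]\to\E[F]$ for every $F\in L^2(\F_1)$ and, by conditioning on $\F_1$, for every $F\in L^2(\F)$. Apply this to $Fe^{-Q/2}$, and note that $U_ne^{-Q/2}-e^{\ii Y_n}\to0$ almost surely and boundedly.
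\end{proof}

The three summands of $\xi_n$ correspond to the terms denoted by $I^2$, $\langle M,W\rangle$ and $\mathrm{Res}$ in \cite{ANW23}. Thus \eqref{heart} takes the place of the three Malliavin estimates and of Jacod's theorem.

\subsection{Statement and a proof}

Recall that real random variables $S_n$ converge \emph{stably in law} to a variable $S$, defined on an extension of the probability space, if $\E[Fh(S_n)]\to\E[Fh(S)]$ for all bounded $\F$-measurable $F$ and all bounded continuous $h$. By L\'evy's continuity theorem, it is enough to check this for $h(x)=e^{\ii\lambda x}$, $\lambda\in\mathbb{R}$.

The following contains \cite[Theorem 3.9]{ANW23}; we have restored a closing parenthesis that is missing from the variance printed there.

\begin{theorem}[Asymptotic normality]\label{clt}
Suppose that \eqref{rho}, \eqref{minfty} and Assumptions {\rm\ref{coef}} and {\rm\ref{samp}} hold. Then, for $j,j'=1,\dots,J$,
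\[
S_n^{j,j'}:=m_n^{1/2}\Big(V^{j,j'}_{n,m_n}-\int_0^1\D^{j,j'}_{m_n}(s,s)\,\Sigma^{j,j'}(s)\dd s\Big)
\]
converges stably in law to $\int_0^1\sqrt{v^{j,j'}(s)}\dd B_s$, where $B$ is a Brownian motion independent of $\F$ and
\[
v^{j,j'}:=\big(\gamma^{j,j',j,j'}+\gamma^{j',j,j',j}\big)\Sigma^{j,j}\Sigma^{j',j'}+2\gamma^{j,j',j',j}\big(\Sigma^{j,j'}\big)^2 .
\]
\end{theorem}

\begin{proof}
By \eqref{decomp},
\[
S_n^{j,j'}=\frac{2n}{2n+1}\big(Z_n^{j,j'}+Z_n^{j',j}\big)-\frac{m^{1/2}}{2n+1}A_n^{j,j'} .
\]
Here $|A_n^{j,j'}|\le C$, and the $Z_n$ are bounded in $L^2$ by \eqref{iso} and Assumption \ref{samp}. So Lemma \ref{mn} shows that $S_n^{j,j'}-Z_n^{j,j'}-Z_n^{j',j}\to0$ in $L^2$.

Fix $\lambda\in\mathbb{R}$ and take
\begin{align*}
a_n(s)&:=\lambda\big(G_n^{j,j'}(s)\,b^j(\us)+G_n^{j',j}(s)\,b^{j'}(\us)\big),\\
H_n(s)&:=\lambda\big(G_n^{j,j'}(s)\,\sigma^j(\us)+G_n^{j',j}(s)\,\sigma^{j'}(\us)\big).
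\end{align*}
With $Y_n$ as in Lemma \ref{key}, Lemma \ref{freeze} gives $\lambda S_n^{j,j'}-Y_n\to0$ in $L^1$. The $G_n(s)$ are centered given $\F_{\us}$ and satisfy \eqref{gauss}, so \eqref{center} and \eqref{size} hold with
\begin{align*}
v_n(s)&=\lambda^2\big(\gamma_n^{j,j',j,j'}(s)+\gamma_n^{j',j,j',j}(s)\big)\,\Sigma^{j,j}(\us)\,\Sigma^{j',j'}(\us)\\
&\quad+2\lambda^2\gamma_n^{j,j',j',j}(s)\,\Sigma^{j,j'}(\us)^2 .
\end{align*}
By \eqref{weak}, applied to each path, $\int_0^tv_n\dd s\to\lambda^2\int_0^tv^{j,j'}\dd s$ for all $t$, almost surely. Since $v_n\ge0$, this also shows that $v^{j,j'}\ge0$ almost everywhere. Lemma \ref{key} now gives, for every bounded $\F$-measurable $F$,
\begin{align*}
\E\big[F\exp(\ii\lambda S_n^{j,j'})\big]
&\to\E\Big[F\exp\Big(-\frac{\lambda^2}{2}\int_0^1v^{j,j'}(s)\dd s\Big)\Big]\\
&=\E\Big[F\exp\Big(\ii\lambda\int_0^1\sqrt{v^{j,j'}(s)}\dd B_s\Big)\Big],
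\end{align*}
which is the asserted stable convergence.
\end{proof}

\appendix
\section{Appendix}

\subsection{A proof of Lemma \ref{mn}}

Let $n$ be so large that $\rho_n\le1/8$ and $m\ge2$, and choose $j$ with $n_j=n$. Consider the cells $I$ of the $j$-th grid that lie in $[1/4,3/4]$. There are at most $n$ of them, and their total length is at least $1/2-2\rho_n\ge1/4$. Hence $\sum_I|I|^2\ge1/(16n)$ by the Cauchy--Schwarz inequality. If $x\in[1/4,3/4]$ is the value of $\varphi^j$ on $I$, then by \eqref{kernel}
\[
\D_m^{j,j}(s,u)=\D_m(x,x)=1+\frac{\sin2m\pi x}{2m\sin\pi x}\ge\frac12,\qquad s,u\in I .
\]
Therefore
\[
m\int_0^1\!\!\int_0^s\D_m^{j,j}(s,u)^2\dd u\dd s\ge\frac m8\sum_I|I|^2\ge\frac{m}{128\,n},
\]
and the left-hand side is bounded by Assumption \ref{samp}. \qed

\end{document}
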